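# THE SOLVABILITY RADIUS OF ABSOLUTE VALUE EQUATIONS ASSOCIATED WITH SELF-DUAL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the equation $(\alpha I+M)x-|x|=b$, where $\alpha>1$, the absolute value is associated with a self-dual cone $\mathcal K\subset\mathbb R^n$ ($n\ge2$), and $M$ maps $\mathcal K$ into itself. We determine for which cones a bound on the spectral radius $\rho(M)$ guarantees a nonempty bounded solution set for every $b$. The best such bound is at most $\sqrt{\alpha^2-1}$, with equality exactly for orthants and single second-order cones. It is positive exactly for orthants and for cones whose cross-section has a Gromov hyperbolic Hilbert metric. A bound on $\rho(M)$ guarantees uniqueness only for orthants. In particular, a published uniqueness theorem for the second-order cone fails when $n\ge3$.

*2020 Mathematics Subject Classification.* 90C33, 15B48, 52A20.

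*Key words and phrases.* Solvability, absolute value equations, second-order cone, self-dual cone, spectral radius.

## 1. Introduction

In this paper, we ask how much the spectral radius of a cone-preserving matrix says about an absolute value equation. Let $\mathcal K\subset\mathbb R^n$, $n\ge2$, be a self-dual cone, that is, $\mathcal K=\{y\mid x^Ty\ge0\text{ for all }x\in\mathcal K\}$. Let $x_+$ and $x_-$ be the projections of $x$ and $-x$ onto $\mathcal K$, and put $|x|:=x_++x_-$. The orthant $\mathbb R^n_+$ gives the componentwise absolute value, while the second-order cone (SOC)
$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$$
gives the Jordan absolute value $(x\circ x)^{1/2}$. Our object is the equation $Ax-|x|=b$ with $A=\alpha I+M$, namely
$$(\alpha I+M)x-|x|=b,\qquad \alpha>1,\quad M(\mathcal K)\subseteq\mathcal K. \tag{1.1}$$

For the orthant, Mangasarian and Meyer [11] prove that $Ax-|x|=b$ is uniquely solvable when the singular values of $A$ exceed 1. The same holds when $A-I$ is an H-matrix with positive diagonal, see [15] and [8, Proposition 4]. This covers (1.1) with $\rho(M)<\alpha-1$. Radons and Tonelli-Cueto [14] study existence without uniqueness by degree theory. For the SOC, Hu, Huang and Zhang [9] pass to a linear complementarity problem and use a singular value condition. Yang and Yuan [16] and Miao and Chen [12] characterize the globally uniquely solvable property and the P-property, respectively, of such a problem.

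Our starting point is the paper of Miao, Hsu, Nguyen and Chen [13]. Its Theorem 4.5 asserts that, for $\mathcal K=\mathcal K^n$, equation (1.1) has a unique solution whenever $\rho(M)<\alpha-1$. The analysis there is also said to extend to products of SOCs. The theorem does not hold as stated. Indeed, take $\mathcal K=\mathcal K^3$, $\alpha=3$ and
$$M=30\begin{bmatrix}1\\1\\0\end{bmatrix}\begin{bmatrix}1&-1&0\end{bmatrix},\qquad x=\begin{bmatrix}10\\0\\30\end{bmatrix},\qquad x'=\begin{bmatrix}35\\27\\36\end{bmatrix}.$$
Then $M$ preserves $\mathcal K^3$ and $\rho(M)=0$. Since $|x|=(30,0,10)^T$ and $|x'|=(45,21,28)^T$, both vectors solve (1.1) with $b=(300,300,80)^T$.

This raises the question of which part of the assertion survives, with which constant, and on which cones. We define the *solvability radius*
$$r(\mathcal K,\alpha):=\inf\{\rho(M)\mid M(\mathcal K)\subseteq\mathcal K,\text{ and for some }b\text{ the solution set of (1.1) is empty or unbounded}\}.$$
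For each fixed $\alpha>1$, we prove the following.

- We always have $r(\mathcal K,\alpha)\le\sqrt{\alpha^2-1}$, with equality if and only if $\mathcal K$ is an orthant or an SOC (Theorems 3.1 and 5.1). So the existence part of [13, Theorem 4.5] is true, under a weaker and sharp hypothesis.
- We have $r(\mathcal K,\alpha)>0$ if and only if $\mathcal K$ is an orthant or the Hilbert metric of its cross-section is Gromov hyperbolic (Theorem 4.4 and Corollary 4.5).
- On every symmetric cone other than an orthant or an SOC, for instance $\mathcal K^3\times\mathbb R_+$, equation (1.1) can have no solution while $\rho(M)$ is arbitrarily small (Theorem 4.2).
- Unless $\mathcal K$ is an orthant, uniqueness can fail with $\rho(M)=0$ (Theorem 6.1).

To the best of our knowledge, this dependence on the cone has not been studied before. The sign of $M$ matters here. For $A=\alpha I-M$ with $\rho(M)<\alpha-1$, the matrix $(A-I)^{-1}$ preserves $\mathcal K$, and one is in the setting of Z-transformations of Gowda and Tao [7]. No such inverse positivity is available for (1.1).

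We end this section with some terminology. An *orthant* or an *SOC* means an orthogonal image of $\mathbb R^n_+$ or of the single cone $\mathcal K^n$. The symbol $\oplus$ denotes an orthogonal sum. A *complementary pair* $(p,q)$ consists of nonzero vectors of $\mathcal K$ with $p^Tq=0$, and it is a *unit* pair if $\|p\|=\|q\|=1$. For $c\in\mathcal K$, we write $N(c):=\mathcal K\cap c^\perp$. The cone is *smooth* if $N(c)$ is a ray for each nonzero boundary point $c$. Finally,
$$\omega:=\sqrt{\alpha^2-1},\qquad \kappa:=\sqrt{(\alpha+1)/(\alpha-1)}>1 .$$

## 2. Preliminaries

In this section, we collect some basic facts and express $r(\mathcal K,\alpha)$ in terms of chords of $\mathcal K$. Background on cones and cone-preserving matrices can be found in [3, 4].

By Moreau's theorem, $x=x_+-x_-$ is the only way to write $x$ as a difference of orthogonal vectors of $\mathcal K$. The map $x\mapsto|x|=2x_+-x$ is nonexpansive. A vector $e$ lies in $\operatorname{int}\mathcal K$ if and only if $f^Te>0$ for all nonzero $f\in\mathcal K$.

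The map $G(x):=\alpha x-|x|=(\alpha-1)x_+-(\alpha+1)x_-$ is bijective, with inverse
$$T(y)=\frac{y_+}{\alpha-1}-\frac{y_-}{\alpha+1}=\frac{\alpha y+|y|}{\omega^2}=\frac{y}{\alpha+1}+\frac{2y_+}{\omega^2}. \tag{2.1}$$
We also use
$$\sigma(x):=-G(x)/\omega=\kappa x_--\kappa^{-1}x_+ .$$
This map is an involution, and it preserves the set of $x\notin\pm\mathcal K$.

**Lemma 2.1.** (a) *Let $c\in\mathcal K$. If $f^Th>0$ for all nonzero $f\in N(c)$, then $h+tc\in\mathcal K$ for all large $t$.*

(b) *If a subspace $L$ and its complement $L^\perp$ are both closed under $|\cdot|$, then $\mathcal K=(\mathcal K\cap L)\oplus(\mathcal K\cap L^\perp)$.*

*Proof.* (a) Otherwise there are $t_k\to\infty$ and unit vectors $f_k\in\mathcal K$ with $f_k^T(h+t_kc)<0$. A limit point $f$ of $\{f_k\}$ lies in $N(c)$ and satisfies $f^Th\le0$.

(b) Write $x\in\mathcal K$ as $y+z$ with $y\in L$ and $z\in L^\perp$. Since $y_-\in\mathcal K\cap L$, we have $0\le x^Ty_-=-\|y_-\|^2$. Hence $y\in\mathcal K$, and likewise $z\in\mathcal K$. □

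Note that the summands in an orthogonal decomposition of $\mathcal K$ are self-dual in their spans. The next lemma is a standard degree argument, compare [14].

**Lemma 2.2.** *The number $r(\mathcal K,\alpha)$ is the infimum of $\rho(M)$ over the cone-preserving $M$ for which $G(x)+Mx=0$ has a nonzero solution.*

*Proof.* A nonzero solution gives a ray of solutions for $b=0$. Conversely, suppose that $\rho(M)$ is below this infimum. For $t\in[0,1]$, the positively homogeneous maps $\alpha x-t|x|$ and $G(x)+tMx$ vanish only at $0$. By compactness, their norms are at least $c\|x\|$ for a common $c>0$. Thus the solution set of (1.1) is bounded. These maps also form a homotopy from $\alpha I$ to $G+M$, so $G+M$ has degree 1 at $b$ on a large ball. Hence a solution exists. □

**Lemma 2.3.** *Let $u,v,f,g\in\mathcal K$ satisfy $\phi:=f^TT(u-v)>0$ and $\psi:=-g^TT(u-v)>0$. Put*
$$M:=\frac{vf^T}{\phi}+\frac{ug^T}{\psi},\qquad S:=\begin{bmatrix}f^Tv/\phi&f^Tu/\phi\\ g^Tv/\psi&g^Tu/\psi\end{bmatrix}.$$

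(a) *The matrix $M$ preserves $\mathcal K$, and $r(\mathcal K,\alpha)\le\rho(M)=\rho(S)$.*

(b) *If moreover $\alpha\,g^Tv>\|g\|\|v\|$, then (1.1) has no solution for at least one of $b=v$ and $b=-v$.*

*Proof.* (a) By self-duality, $M$ preserves $\mathcal K$. The matrices $M$ and $S$ are the products of the same two factors in opposite orders, so $\rho(M)=\rho(S)$. The nonzero vector $x=T(u-v)$ satisfies $Mx=v-u=-G(x)$, and Lemma 2.2 applies.

(b) If $z$ solves (1.1) with $b=\pm v$, then $G(z)=su+tv$, where
$$\Psi(s,t):=s+\frac{g^TT(su+tv)}{\psi}=0,\qquad \Phi(s,t):=t+\frac{f^TT(su+tv)}{\phi}=\pm1 .$$
Both functions are positively homogeneous and vanish at $(1,-1)$. By (2.1) and the nonexpansiveness of $|\cdot|$, the function $\Psi$ is strictly increasing in $t$. Its zero set therefore consists of the ray through $(1,-1)$ and at most one other ray. On the first ray $\Phi=0$, and on the second $\Phi$ cannot take both signs. □

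For $e\in\operatorname{int}\mathcal K$ and $x\notin\mathcal K$, put
$$m_e(x):=\max\{t\ge0\mid e+tx\in\mathcal K\}.$$
This number is positive and finite. It is continuous in $x$, since its reciprocal is the gauge of $\mathcal K-e$. For $x\notin\pm\mathcal K$, put
$$\theta(e,x):=\max\left\{\frac{m_e(x)}{m_e(\sigma(x))},\ \frac{m_e(-x)}{m_e(-\sigma(x))}\right\}.$$

**Lemma 2.4.** *We have $r(\mathcal K,\alpha)=\omega\inf\{\theta(e,x)\mid e\in\operatorname{int}\mathcal K,\ x\notin\pm\mathcal K\}$.*

*Proof.* Suppose that $M$ preserves $\mathcal K$ and $Mx=-G(x)=\omega\sigma(x)$ with $x\ne0$. Then $x\notin\pm\mathcal K$, because otherwise $M$ would send a nonzero vector of $\mathcal K$ to a negative multiple of itself. For $\varrho>\rho(M)$ and $e_0\in\operatorname{int}\mathcal K$, the vector $e=\sum_{k\ge0}\varrho^{-k}M^ke_0$ is interior, and $\varrho e-Me\in\mathcal K$. Hence $e\pm tx\in\mathcal K$ implies $\varrho e\pm t\omega\sigma(x)\in\mathcal K$, which gives $\omega\theta(e,x)\le\varrho$. By Lemma 2.2, this proves "$\ge$".

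Conversely, fix $e$ and $x$, and write $\theta=\theta(e,x)$ and $m_\pm=m_e(\pm x)$. The points $z_\pm=e\pm m_\pm x$ are on the boundary, and $z'_\pm=\omega(\theta e\pm m_\pm\sigma(x))$ lie in $\mathcal K$. Choose nonzero $f_\pm\in N(z_\pm)$. Since $e$ is a convex combination of $z_+$ and $z_-$, we have $f_\mp^Tz_\pm>0$. The cone-preserving matrix
$$M=\frac{z'_+f_-^T}{f_-^Tz_+}+\frac{z'_-f_+^T}{f_+^Tz_-}$$
maps $z_\pm$ to $z'_\pm$. Therefore $Mx=\omega\sigma(x)$ and $Me=\omega\theta e$. An interior eigenvector of a cone-preserving matrix belongs to its spectral radius, so $r(\mathcal K,\alpha)\le\rho(M)=\omega\theta$. □

## 3. Existence of solution

This section contains the positive results. We begin with the sharp one.

**Theorem 3.1.** (a) *For every $\mathcal K$, there are a cone-preserving $M$ with $\rho(M)=\sqrt{\alpha^2-1}$ and a vector $b$ for which (1.1) has no solution.*

(b) *If $\mathcal K$ is an orthant or an SOC and $\rho(M)<\sqrt{\alpha^2-1}$, then the solution set of (1.1) is nonempty and bounded for every $b$.*

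*Proof.* (a) Take a unit complementary pair $(p,q)$, and apply Lemma 2.3 with $u=f=p$ and $v=g=q$. Here $M=(\alpha-1)qp^T+(\alpha+1)pq^T$.

(b) By Lemma 2.4, it suffices to show that
$$m_e(x)\,m_e(-x)=m_e(\sigma(x))\,m_e(-\sigma(x)), \tag{3.1}$$
since this forces $\theta(e,x)\ge1$.

For $\mathbb R^n_+$, we have $1/m_e(x)=\max_i (x_-)_i/e_i$. Hence $m_e(\sigma(x))=\kappa m_e(-x)$ and $m_e(-\sigma(x))=m_e(x)/\kappa$, and (3.1) follows.

For $\mathcal K^n$, put $\det z=z_1^2-\|z_2\|^2$. The quadratic $t\mapsto\det(e+tx)$ has the roots $m_e(x)$ and $-m_e(-x)$, so
$$m_e(x)m_e(-x)=-\det e/\det x.$$
Since $\det x_\pm=0$, we have $\det(sx_+-tx_-)=st\det x$ for all $s,t$. In particular $\det\sigma(x)=\det x$, which gives (3.1). □

**Remark 3.2.** The hypothesis of Theorem 3.1(b) implies neither the singular value condition nor the P-property. Let $(p,q)$ be a unit complementary pair. For $M=tpq^T$, we have $\rho(M)=0$, while the least singular value of $A$ tends to 0 as $t\to\infty$. For $M=t(pq^T+qp^T)$ with $\alpha-1<t<\omega$, the matrix $(A-I)^{-1}(A+I)$ of the equivalent complementarity problem has a negative eigenvalue.

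**Definition 3.3.** The cone $\mathcal K$ is *quasi-symmetric* with constant $C\ge1$ if
$$p^Tq'\le C\,(p')^Tq\quad\text{for all unit complementary pairs }(p,q),\ (p',q').$$

**Theorem 3.4.** *If $\mathcal K$ is quasi-symmetric with constant $C$, then $r(\mathcal K,\alpha)\ge(\alpha-1)/(10C^3)$.*

*Proof.* Put $R=10C^3$. Since $\omega/\kappa=\alpha-1$, it suffices by Lemma 2.4 to rule out $\theta(e,x)\le1/(\kappa R)$. Suppose that this inequality holds, and scale $x$ so that $m_e(x)=1$. Put
$$\mu=m_e(-x),\qquad d=\kappa\sigma(x),\qquad w=(\kappa^2-1)x_- .$$
Then $x=w-d$, and the assumption gives
$$e+Rd\in\mathcal K,\qquad e-R\mu d\in\mathcal K. \tag{3.2}$$
Adding $R\mu w$ to the second vector shows that $e+R\mu x\in\mathcal K$. Hence $\mu\le1/R$.

Take a nonzero $f\in N(e-\mu x)$, so that $f^Te=\mu f^Tx>0$. From (3.2) we get $|f^Td|\le f^Tx/R$. The point $z=e+\frac R2d$ is interior, and
$$f^Tz\le\left(\mu+\tfrac12\right)f^Tx\le\tfrac34f^Tx\le f^Tx+f^Td=f^Tw .$$
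Thus $z_2:=z-hw$ is a boundary point for some $h\in(0,1]$. The point $z_1:=e+x$ is also on the boundary. Choose nonzero $f_i\in N(z_i)$ for $i=1,2$.

We have $f_2^Te+f_2^T(e+Rd)=2hf_2^Tw$. By (3.2), this yields $0<f_2^Te\le2f_2^Tw$. Also $-f_2^Td\le f_2^Te/R\le f_2^Tw$. Consequently,
$$f_2^Tz_1=f_2^T(e+w-d)\le4f_2^Tw. \tag{3.3}$$
On the other hand, $f_1^Tz_1=0$ means $f_1^Td=f_1^Te+f_1^Tw$, whence
$$f_1^Tz_2>\left(\tfrac R2-1\right)f_1^Tw\ge0. \tag{3.4}$$

Now apply Definition 3.3 cyclically to the complementary pairs $(f_1,z_1)$, $(f_2,z_2)$, $(x_+,w)$ and multiply. The normalizing factors cancel, leaving
$$(f_1^Tz_2)(f_2^Tw)(x_+^Tz_1)\le C^3(f_2^Tz_1)(x_+^Tz_2)(f_1^Tw).$$
Since $0\le x_+^Tz_2<x_+^Te<x_+^Tz_1$, this and (3.3) give $f_1^Tz_2\le4C^3f_1^Tw$. That contradicts (3.4), because $R/2-1\ge4C^3$. □

## 4. Cones with zero solvability radius

In this section, we show that the radius vanishes for all cones not covered by Section 3.

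**Lemma 4.1.** *Suppose that, for some $\varepsilon>0$, equation (1.1) is solvable for every $b$ whenever $\rho(M)<\varepsilon$. Then there are $\delta\in(0,1)$ and $C_0>0$ such that*
$$f^T(u-v)_+\le C_0\,f^T(u+v)\quad\text{for all }f,u,v\in\mathcal K\text{ with }\|u\|\le\delta\|v\|. \tag{4.1}$$

*Proof.* Otherwise, after scaling, there are $f_k,u_k,v_k\in\mathcal K$ with
$$\|v_k\|=1,\qquad u_k\to0,\qquad f_k^T(u_k-v_k)_+=1,\qquad f_k^T(u_k+v_k)\to0.$$
Apply Lemma 2.3 with $g=v_k$. By (2.1), we have $\phi\to2/\omega^2$ and $\psi\to1/(\alpha+1)$. Hence $S$ tends to a strictly lower triangular matrix, and $\rho(S)\to0$. Lemma 2.3(b) now contradicts the hypothesis. □

**Theorem 4.2.** *Let $\mathcal K$ be a symmetric cone which is neither an orthant nor an SOC. For every $\varepsilon>0$, there are a cone-preserving $M$ with $\rho(M)<\varepsilon$ and a vector $b$ for which (1.1) has no solution.*

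*Proof.* We use the structure theory in [4, Chapters III and IV]. The cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra. The rank is at least 3, since rank 2 gives an SOC. Fix a Jordan frame $c_1,c_2,c_3,\dots$. As $\mathcal K$ is not an orthant, some off-diagonal Peirce space is nonzero, say that of $c_1,c_2$. It contains an element $w$ with $w^2=c_1+c_2$. The span of $c_1,c_2,w$ is a copy of the algebra of real symmetric $2\times2$ matrices. Thus, for $s,t>0$, the vectors
$$u=c_1+sw+s^2c_2,\qquad v=c_1-sw+s^2c_2+tc_3$$
lie in $\mathcal K$, and $(u-v)_+=s(c_1+c_2+w)$. With $f=c_2$ and $t$ large, (4.1) would give $s\le2C_0s^2$ for all $s>0$. This is false, so Lemma 4.1 gives the result. □

Theorem 4.2 applies to $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_k}$ whenever $k\ge2$ and some $n_i\ge3$. It also applies to positive semidefinite cones of order at least 3. We now turn to general self-dual cones.

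**Lemma 4.3.** *If $r(\mathcal K,\alpha)>0$, then $\mathcal K$ is smooth or is an orthant.*

*Proof.* Let $0\ne f\in\mathcal K$, and put $F=N(f)$ and $L=\operatorname{span}F$.

*Step 1: $F$ is self-dual in $L$, and hence $L$ is closed under $|\cdot|$.* (Cones with self-dual faces are studied in [1].) We may assume that $\dim L\ge2$. Let $F^*\supseteq F$ be the dual of $F$ in $L$, and let $y$ be a relative boundary point of $F^*$. Choose a nonzero $a\in F$ orthogonal to $y$, and write $y=u-v$ with $u,v\in F$.

For small $t>0$, apply (4.1) to $tu$ and $tv+a$. It gives $(ty-a)_+\in F$, and then $(ty-a)_-\in F$ as well. The Moreau decomposition in $L$ relative to $F^*$ and $F$ is unique, so $ty=(ty-a)_+\in F$. The pointed cone $F^*$ is the convex hull of its relative boundary, and therefore $F^*=F$.

*Step 2: if $\dim L\ge2$, then $\mathcal K=F\oplus(\mathcal K\cap L^\perp)$.* Let $c\ne0$ be a relative boundary point of $F$. By Step 1, there is a nonzero $a\in F$ orthogonal to $c$. Note that $a,f\in N(c)$.

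We claim that each $h\perp N(c)$ lies in $L$. Suppose not. After shrinking $h$, we have $\psi:=-a^TT(h-a)>0$. Since $f^T(h-a)=0$ and $h-a\notin L$, we also have $f^T(h-a)_+=f^T(h-a)_->0$. Thus $\phi:=f^TT(h-a)>0$ by (2.1). Fix $e\in\operatorname{int}\mathcal K$. For each $\eta>0$, Lemma 2.1(a) gives $t>0$ such that
$$u=h+\eta e+tc\in\mathcal K,\qquad v=a+\eta e+tc\in\mathcal K .$$
Lemma 2.3 with $g=a$ yields
$$S=\begin{bmatrix}\eta f^Te/\phi&\eta f^Te/\phi\\ (\|a\|^2+\eta a^Te)/\psi&\eta a^Te/\psi\end{bmatrix}.$$
Then $\rho(S)\to0$ as $\eta\to0$, contrary to $r(\mathcal K,\alpha)>0$. This proves the claim.

It follows that $L^\perp\subseteq\operatorname{span}N(c)\subseteq c^\perp$. The points $c$ span $L$, so $L^\perp=\bigcap_c\operatorname{span}N(c)$. By Step 1, this intersection is closed under $|\cdot|$, and Lemma 2.1(b) applies.

*Step 3.* Suppose that $\mathcal K$ is not smooth. Write $\mathcal K=\mathcal K_1\oplus\cdots\oplus\mathcal K_k$ with as many nonzero summands as possible. By Step 2, $k\ge2$. If some summand, say $\mathcal K_1$, has dimension at least 2, take a nonzero $f$ on its relative boundary. Then
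$$N(f)=(\mathcal K_1\cap f^\perp)\oplus\mathcal K_2\oplus\cdots\oplus\mathcal K_k$$
has $k$ nonzero summands. Step 2 adds a further summand containing $f$, a contradiction. So every summand is a ray, and $\mathcal K$ is an orthant. □

**Theorem 4.4.** *We have $r(\mathcal K,\alpha)>0$ if and only if $\mathcal K$ is an orthant or is quasi-symmetric.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.4. For necessity, we may assume by Lemma 4.3 that $\mathcal K$ is smooth. Suppose that there are unit complementary pairs with $p_k^Tq_k'>k\,(p_k')^Tq_k$. Passing to a subsequence, let them converge to $(p,q)$ and $(p',q')$. Then $(p')^Tq=0$, so smoothness gives $p'=p$ and $q'=q$.

Take $\delta$ and $C_0$ from Lemma 4.1, and put $y_k=\delta q'_k-q_k$. Then
$$\|(y_k)_+\|\ge p_k^Ty_k=\delta\,p_k^Tq'_k>0.$$
Since $(y_k)_-\to(1-\delta)q$, smoothness shows that $(y_k)_+/\|(y_k)_+\|\to p$. For large $k$, (4.1) therefore gives
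$$\tfrac{\delta}{2}\,p_k^Tq'_k\le\tfrac12\|(y_k)_+\|\le(p'_k)^T(y_k)_+\le C_0\,(p'_k)^Tq_k ,$$
which is a contradiction. □

Quasi-symmetry has a geometric meaning. For a differentiable convex function $\varphi$, put $D_y(h)=\varphi(y+h)-\varphi(y)-\nabla\varphi(y)^Th$. Benoist [2, Theorem 1.4] proves the following, see also [17, Theorem 17.12]. The Hilbert metric of a bounded convex domain is Gromov hyperbolic if and only if its boundary is $C^1$ and is everywhere locally the graph of a function satisfying, for some $H\ge1$,
$$D_y(h)\le H\,D_y(-h). \tag{4.2}$$

**Corollary 4.5.** *Suppose that $\mathcal K$ is not an orthant. Fix $e\in\operatorname{int}\mathcal K$, and let $\Omega=\{z\in\operatorname{int}\mathcal K\mid e^Tz=1\}$. Then $r(\mathcal K,\alpha)>0$ if and only if the Hilbert metric of $\Omega$ is Gromov hyperbolic.*

*Proof.* Both conditions imply that $\mathcal K$ is smooth, so we assume this. Then $(p')^Tq=0$ only when $q'=q$. By compactness, Definition 3.3 need only be checked for $q'$ near $q$. Write $\partial\Omega$ locally as the graph of a convex function $\varphi$. If the rays of $q,q'$ correspond to $y,y'$, then $p^Tq'$ equals $D_y(y'-y)$ up to a factor lying between two positive constants. So quasi-symmetry means that, locally and for some $C'$,
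$$D_{y+h}(-h)\le C'D_y(h). \tag{4.3}$$

It remains to compare (4.2) and (4.3), shrinking neighborhoods as needed. Such comparisons are familiar from Monge–Ampère theory [5]. Restrict $\varphi$ to a line, parametrized affinely, and subtract an affine function so that $\varphi(0)=\varphi'(0)=0$.

If (4.3) holds, then $s\varphi'(s)\le(C'+1)\varphi(s)$, and so $\varphi(2)\le2^{C'+1}\varphi(1)$. Hence
$$D_1(1)\le\varphi(2)\le2^{C'+1}D_0(1)\le C'2^{C'+1}D_1(-1),$$
which is (4.2). If (4.2) holds, then
$$\varphi(4)=\varphi(2)+2\varphi'(2)+D_2(2)\le2(H+1)\varphi'(2)\le2(H+1)\varphi(3).$$
Hence $D_3(-3)\le3\varphi'(3)\le3\varphi(4)\le6(H+1)D_0(3)$, which is (4.3). The result follows from Theorem 4.4. □

## 5. Cones with maximal solvability radius

Here we prove the converse of Theorem 3.1(b). A single value of $\alpha$ is enough. As in the classical characterizations of ellipsoids by midpoints of parallel chords, the aim is to produce many reflections of the cone.

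**Theorem 5.1.** *If $r(\mathcal K,\alpha)=\sqrt{\alpha^2-1}$ for some $\alpha>1$, then $\mathcal K$ is an orthant or an SOC.*

*Proof.* By Lemma 4.3, we may assume that $\mathcal K$ is smooth. Lemma 2.4 gives $\theta(e,x)\ge1$ and $\theta(e,\sigma(x))\ge1$. Since $\sigma$ is an involution, this means that
$$\big[m_e(x)-m_e(\sigma(x))\big]\big[m_e(-x)-m_e(-\sigma(x))\big]\le0 \tag{5.1}$$
for all $e\in\operatorname{int}\mathcal K$ and $x\notin\pm\mathcal K$.

*Step 1: plane sections.* Fix a unit complementary pair $(p,q)$ and a nonzero $w\perp p,q$. Write $[\xi,\eta]=w+\xi p+\eta q$. By smoothness, $N(p)=\mathbb R_+q$, $N(q)=\mathbb R_+p$, and $p+q\in\operatorname{int}\mathcal K$. Hence $[\xi,\eta]\in\mathcal K$ forces $\xi,\eta>0$. By Lemma 2.1(a), every positive value of either coordinate occurs.

It follows that $\Gamma(\xi):=\min\{\eta\mid[\xi,\eta]\in\mathcal K\}$ is a convex, strictly decreasing bijection of $(0,\infty)$. So is its inverse $\Delta$. Points above the graph of $\Gamma$ are interior to $\mathcal K$, because $p+q$ is.

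*Step 2: $\Gamma$ is a hyperbola.* Let $X>0$ and $Y>\Gamma(X)$. Put
$$o=[\Delta(Y),\Gamma(X)],\qquad \bar p=(X-\Delta(Y))p,\qquad \bar q=(Y-\Gamma(X))q .$$
Both $o+\bar p$ and $o+\bar q$ lie on the graph. With $\lambda=1/(1+\kappa)$, the point $e=o+\lambda\kappa(\bar p+\bar q)$ is interior, since $\lambda\kappa>1/2$. For small $|t|$, let $x_t=(\kappa+t)\bar p-\bar q$. Then
$$e-\lambda x_t=o+\bar q-\lambda t\,\bar p,\qquad e-\lambda\sigma(x_t)=o+\bar p+(\lambda t/\kappa)\,\bar p .$$
For $t>0$, the first point is outside $\mathcal K$ and the second is interior. For $t<0$ the reverse holds. So the second factor in (5.1), evaluated at $x_t$, changes sign at $t=0$. By continuity, the first factor vanishes at $t=0$, that is, $m_e(x_0)=m_e(\sigma(x_0))$.

Write this common value as $\lambda\kappa+\tau$. We have $\tau>0$, because $e+\lambda\kappa x_0=o+\kappa\bar p$ is interior. The two corresponding boundary points are
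$$o+\kappa(1+\tau)\bar p-\tau\bar q=[X',\Gamma(X')],\qquad o-\tau\bar p+\kappa(1+\tau)\bar q=[\Delta(Y'),Y'],$$
where $X'=\Delta(Y)+\kappa(1+\tau)(X-\Delta(Y))$ and $Y'=\Gamma(X)+\kappa(1+\tau)(Y-\Gamma(X))$. Comparing the other coordinates gives
$$\frac{\Gamma(X)-\Gamma(X')}{Y-\Gamma(X)}=\tau=\frac{\Delta(Y)-\Delta(Y')}{X-\Delta(Y)} . \tag{5.2}$$

Now fix $X$ and let $Y\to\infty$. Then $\Delta(Y)\to0$, and $\tau\to0$ by the first equality in (5.2). Thus $X'\to\kappa X$ and $Y'/Y\to\kappa$. The function $s\mapsto\Delta(Y)-\Delta(Y+s)$ is increasing and concave, and it vanishes at 0. Therefore the ratio
$$\frac{\Delta(Y)-\Delta(Y')}{\Delta(Y)-\Delta(\kappa Y)}$$
lies between $1$ and $(Y'-Y)/(\kappa Y-Y)$, and so it tends to 1. From (5.2), we obtain
$$X\big(\Gamma(X)-\Gamma(\kappa X)\big)=\lim_{Y\to\infty}Y\big(\Delta(Y)-\Delta(\kappa Y)\big).$$
The right side is a constant $c_0$ independent of $X$. Since $\Gamma$ vanishes at infinity,
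$$\Gamma(X)=\sum_{j\ge0}\big(\Gamma(\kappa^jX)-\Gamma(\kappa^{j+1}X)\big)=\frac{c_0\kappa}{(\kappa-1)X}.$$

*Step 3: $\mathcal K$ is an SOC.* By Step 2, each of the above sections is invariant under exchanging $\xi$ and $\eta$. So is the section with $w=0$, which is a quadrant. Hence the orthogonal reflection that exchanges $p$ and $q$ preserves $\mathcal K$. Let $c\in\operatorname{int}\mathcal K$ be the unit vector in the direction of the centroid of $\{z\in\mathcal K\mid\|z\|\le1\}$. All these reflections fix $c$, so $c^Tp=c^Tq$ for every unit complementary pair.

Choose a unit vector $q\in\mathcal K$ minimizing $c^Tq$, and let $\mu\in(0,1)$ be the minimum. For $z\in\mathcal K$, we have $c^Tz\ge\mu\|z\|\ge\mu q^Tz$. Thus $p=(c-\mu q)/\sqrt{1-\mu^2}$ lies in $\mathcal K$, and $(p,q)$ is a unit complementary pair. The equality $c^Tp=c^Tq$ gives $\mu=1/\sqrt2$. Therefore $\mathcal K$ is contained in the SOC with axis $c$. Both cones are self-dual, so they coincide. □

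If the criterion holds for arbitrarily large $\alpha$, then existence alone forces the same conclusion.

**Theorem 5.2.** *Suppose that, for an unbounded set of $\alpha>1$, equation (1.1) has a solution for every $b$ whenever $\rho(M)<\sqrt{\alpha^2-1}$. Then $\mathcal K$ is an orthant or an SOC.*

*Proof.* Let $u,v$ be boundary points with $u+v\in\operatorname{int}\mathcal K$. Choose $f\in N(v)$ and $g\in N(u)$ with $f^Tu=g^Tv=1$. Put $a=f^T|u-v|$ and $a'=g^T|u-v|$. For large $\alpha$, Lemma 2.3(b) applies with $\phi=(\alpha+a)/\omega^2$ and $\psi=(\alpha-a')/\omega^2$. It gives an unsolvable equation with $\rho(M)^2=1/(\phi\psi)$. By hypothesis,
$$(\alpha+a)(\alpha-a')\le\alpha^2-1$$
for arbitrarily large $\alpha$, and so $a\le a'$. Exchanging $(u,f)$ and $(v,g)$ gives $a=a'$.

Now fix any $\alpha>1$, $e\in\operatorname{int}\mathcal K$ and $x\notin\pm\mathcal K$. Put $\bar p=x_+/\kappa$ and $\bar q=x_-$, and consider the plane of points $e+s(\bar p+\bar q)+t(\bar p-\bar q)$. The lines $s=\text{const}$ that meet $\operatorname{int}\mathcal K$ correspond to an open interval of values of $s$. Each cuts $\mathcal K$ in a chord $t_-(s)\le t\le t_+(s)$, where $t_+$ is concave and $t_-$ is convex.

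Let $u,v$ be the endpoints of such a chord at $t_+(s),t_-(s)$, and take $f,g$ as above. With $\ell=t_+(s)-t_-(s)$, we have $u-v=\ell(\bar p-\bar q)$ and $|u-v|=\ell(\bar p+\bar q)$. Since $g$ and $f$ support $\mathcal K$ at $u$ and $v$, we get $t_+'(s)=a'$ and $t_-'(s)=-a$ wherever the derivatives exist. The locally Lipschitz function $t_++t_-$ is therefore constant. So the section is symmetric about a line $t=t_0$.

In the coordinates $(s,t)$, the directions $x$ and $\sigma(x)$ are $\frac12(\kappa-1,\kappa+1)$ and $\frac12(\kappa-1,-\kappa-1)$. If $t_0\ge0$, symmetry and convexity give $m_e(x)\ge m_e(\sigma(x))$. If $t_0\le0$, they give $m_e(-x)\ge m_e(-\sigma(x))$. Hence $\theta(e,x)\ge1$. By Lemma 2.4 and Theorem 3.1(a), $r(\mathcal K,\alpha)=\omega$, and Theorem 5.1 applies. □

**Remark 5.3.** Intermediate values of the radius occur. For small $\varepsilon>0$, take the cone in $\mathbb R^3$ over the $\varepsilon$-neighborhood of a spherical Reuleaux triangle of width $\pi/2-2\varepsilon$. This spherical body has constant width $\pi/2$, so the cone is self-dual. Its boundary is $C^1$ and consists of circular arcs of radii $\varepsilon$ and $\pi/2-\varepsilon$. Hence $p^Tq'$ and $(p')^Tq$ are both comparable to $\|q-q'\|^2$. Theorems 3.4 and 5.1 give $0<r(\mathcal K,\alpha)<\sqrt{\alpha^2-1}$.

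## 6. The unique solvability

Finally, we show that the counterexample in Section 1 has an analogue on every self-dual cone except the orthant. Related phenomena are known. Projections onto nonsimplicial cones are not isotone [10], and positive stable Lyapunov transformations need not give uniquely solvable semidefinite complementarity problems [6]. Part (a) below is known [8, 15] and is included for comparison.

**Theorem 6.1.** (a) *If $\mathcal K$ is an orthant and $\rho(M)<\alpha-1$, then (1.1) has a unique solution for every $b$.*

(b) *If $\mathcal K$ is not an orthant, then there are a cone-preserving $M$ of rank one with $M^2=0$ and a vector $b$ for which (1.1) has at least two solutions. The same holds with $\alpha I-M$ in place of $\alpha I+M$.*

*Proof.* (a) Let $\mathcal K=\mathbb R^n_+$. Choose $\varrho<\alpha-1$ and $e>0$ with $Me\le\varrho e$. Then $x\mapsto(b+|x|-Mx)/\alpha$ is a contraction in the norm $\max_i|x_i|/e_i$.

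(b) For a complementary pair $(p,q)$ and $y\in\mathbb R^n$, put $\varphi_y(s)=q^T(y+sp)_+$. At $x=T(y+sp)$, formula (2.1) gives
$$G(x)+t\,pq^Tx=y+\left(s+\frac{t\,q^Ty}{\alpha+1}+\frac{2t}{\omega^2}\varphi_y(s)\right)p .$$
If $\varphi_y(s_1)\ne\varphi_y(s_2)$, the values at $s_1$ and $s_2$ coincide for
$$t=-\frac{\omega^2(s_1-s_2)}{2(\varphi_y(s_1)-\varphi_y(s_2))}\ne0 .$$
Since $\varphi_{-y}(-s)=\varphi_y(s)-q^Ty$, replacing $(y,s_1,s_2)$ by its negative reverses the sign of $t$. So $M=|t|pq^T$ proves both assertions.

It remains to show that $\mathcal K$ is an orthant if all the functions $\varphi_y$ are constant for all complementary pairs. We use induction on the dimension, the case of a ray being trivial. Since convex functions are differentiable almost everywhere, there is a nonzero boundary point $p$ for which $N(p)$ is a ray $\mathbb R_+q$. If $q^Ty>0$, then $y+sp\in\mathcal K$ for large $s$ by Lemma 2.1(a). Constancy of $\varphi_y$ then gives $q^Ty_+=q^Ty$.

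By continuity, the last equality also holds when $q^Ty=0$. Thus $q^\perp$ is closed under $|\cdot|$, as is $\mathbb Rq$. By Lemma 2.1(b), $\mathcal K=\mathbb R_+q\oplus\mathcal K'$. The cone $\mathcal K'$ inherits the constancy property, so it is an orthant, and so is $\mathcal K$. □

## 7. Concluding remarks

We have classified the self-dual cones according to what $\rho(M)$ implies for (1.1). A bound on $\rho(M)$ yields uniqueness only on orthants. The largest possible bound $\sqrt{\alpha^2-1}$ yields nonempty bounded solution sets only on orthants and single SOCs. Some positive bound does so exactly on orthants and quasi-symmetric cones. In particular, a solvability result for one SOC need not extend to a Cartesian product of SOCs.

Two questions are left open. The first is the value of $r(\mathcal K,\alpha)$ for cones such as the one in Remark 5.3. The second is whether, for fixed $\alpha$, the radius changes if boundedness is dropped from its definition. Theorems 3.1 and 4.2 show that it does not change for symmetric cones, but we have not proved this for all self-dual cones.
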